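# Converse and Achievability Bounds Under the Entire Gaussian Privacy Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension $M$, non-Gaussian noise can typically meet a single $(\epsilon,\delta)$ guarantee with a fraction $\Theta(1/M)$ less mean squared error than Gaussian noise. We determine how much of this saving survives when the noise must be as private as the Gaussian at several levels $\epsilon$, or at all of them. The latter requirement is $\mu$-Gaussian differential privacy. For every $\mu<\sqrt{12}$ outside a discrete set, the optimal relative saving under it is

$$\bigl(C(\mu)+o(1)\bigr)\,M^{-K(\mu)},$$

with an explicit constant $C(\mu)>0$ and an explicit integer $K(\mu)\ge3$. The exponent is the first order at which Sheppard's corrections to the normal moments violate Hankel positivity. It grows as $35.44\ldots/\mu^2$ when $\mu\to0$. For $\mu\le2$ we also find the exact order and constant for every compact set of levels that straddles the critical level $\mu\sqrt{1-\mu^2/12}$. The converse turns a quadrature rule into a family of distinguishing tests. The achievability bound turns a nonnegative polynomial into a noise distribution.

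## 1 Introduction

Wei et al. (2026) showed that, for small $\delta$, Gaussian noise is first-order optimal for $(\epsilon,\delta)$-differential privacy with $\ell_2$ sensitivity as $M\to\infty$. Anonymous (2027) computed the next two terms of the optimal error. The leading relative saving is an explicit multiple of $1/M$, and it exceeds 5% at $M=100$ and $(\epsilon,\delta)=(1,10^{-5})$.

These results compare mechanisms at one point of the privacy curve. Accountants for composition and subsampling use the entire curve (Dong et al., 2022). A noise distribution can therefore replace the Gaussian under every existing analysis only if it is as private at every $\epsilon$. This leaves two questions. **Q1:** How much error can be saved without weakening the Gaussian guarantee at any level? **Q2:** How does the saving depend on the set of levels that is enforced?

Rescale so that the reference noise is $\mathcal N(0,\mathbf I_M)$ and the sensitivity is $\mu$. Let $\delta_\mu(\epsilon)$ be its privacy curve, and let $P_h$ be the law of $Z+h$ for $Z\sim P$. Given a set of levels $\mathcal E\subseteq[0,\infty)$, consider

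$$\inf_P\ \mathbb E_P\|Z\|_2^2\quad\text{subject to}\quad D_\epsilon(P_h\|P)\le\delta_\mu(\epsilon)\quad\text{for all }\epsilon\in\mathcal E,\ \|h\|_2\le\mu. \tag{1}$$

**Definition 1 (Optimal saving).** If $\mathcal V_M$ is the value of (1), the optimal saving is $s_M(\mu,\mathcal E)=1-\mathcal V_M/M\ge0$.

We prove two bounds on $s_M$.

- A **converse** bound (Theorem 1). A quadrature rule on the levels that reproduces the first $k-1$ even moments of an explicit functional $\mathcal S$ forces $s_M=O(M^{-k})$.
- An **achievability** bound (Theorem 2). An even polynomial of degree $2k$ that is nonnegative on the levels and negative under $\mathcal S$ yields noise that saves $\Omega(M^{-k})$.

The two bounds match, including their constants. Theorem 3 answers **Q1** and Theorem 4 answers **Q2**. To our knowledge, the best earlier converse for **Q1** is $O(M^{-2})$. It follows from the degenerate case in Corollary 5 of Anonymous (2027), which is the first step of the hierarchy found here.

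## 2 Preliminaries

### 2.1 Privacy curves

The hockey-stick divergence is $D_\epsilon(P\|Q)=\int[\mathrm dP-e^\epsilon\mathrm dQ]_+$. Let $N$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$, and let $\mathrm{He}_j$ be the monic Hermite polynomials. Throughout, $0<\mu<\sqrt{12}$ and

$$d=\frac\mu2,\qquad m=1-\frac{\mu^2}{12},\qquad x=\frac\epsilon\mu,\qquad X=\frac{\mathcal E}\mu,\qquad w_x=d\,\phi(x-d).$$

The Gaussian curve is (Balle & Wang, 2018)

$$\delta_x:=\delta_\mu(\mu x)=\bar\Phi(x-d)-e^{\mu x}\bar\Phi(x+d).$$

We often use $e^{\mu x}\phi(x+d)=\phi(x-d)$. For $\mathcal E=[0,\infty)$, the constraint in (1) is $\mu$-Gaussian differential privacy (Dong et al., 2022).

### 2.2 Spherical noise

**Lemma 1 (Reductions; cf. Wei et al., 2026).** *The infimum in (1) may be restricted to spherically symmetric laws. If $P$ has a radially nonincreasing density $f$, it suffices to check one shift of length $\mu$.*

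*Proof.* Averaging over rotations preserves the error and, by joint convexity of $D_\epsilon$, every constraint. For the second claim, the sets $B_t=\{f>t\}$ are centered balls, and $D_\epsilon(P_h\|P)=\int_0^\infty\mathrm{vol}\bigl((B_t+h)\setminus B_{e^{-\epsilon}t}\bigr)\,\mathrm dt$. The integrand is nondecreasing in $\|h\|_2$. □

### 2.3 The Sheppard functional

Define a linear functional $\mathcal S$ on polynomials by

$$\sum_{n\ge0}\mathcal S(x^n)\frac{t^n}{n!}=e^{t^2/2}\,\frac{\mu t/2}{\sinh(\mu t/2)}. \tag{2}$$

These are the normal moments after the grouping corrections of Sheppard (1898). A random variable would have these moments if adding an independent uniform variable on $[-d,d]$ made it standard normal. The odd moments vanish, and

$$\mathcal S(x^2)=m,\qquad \mathcal S(x^4)=3m^2+\frac{\mu^4}{120},\qquad \mathcal S(x^6)=15m^3+\frac{m\mu^4}8-\frac{\mu^6}{252}.$$

Let $q_j(x)=\mu^{-1}\int_{x-d}^{x+d}\mathrm{He}_{2j}(t)\,\mathrm dt$. This polynomial is even and monic of degree $2j$, with $q_0=1$ and $q_1=x^2-m$. Averaging the Hermite generating function and applying (2) gives $\mathcal S(q_j)=0$ for $j\ge1$. Set

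$$b_j=\frac{2j-1}{2^{j-1}j!},\qquad c_k=\frac{2^kk!\,b_{k+1}^2}{4}=\frac{(2k+1)^2}{2^{k+2}(k+1)\,(k+1)!}.$$

**Lemma 2 (Half-space identity).** *For a finite sum $f=\phi\cdot\bigl(1+\sum_{j\ge1}e_j\mathrm{He}_{2j}/(2^jj!)\bigr)$,*

$$\int_{x-d}^\infty f-e^{\mu x}\int_{x+d}^\infty f=\delta_x-w_x\sum_{j\ge1}b_je_jq_{j-1}(x).$$

*For the density of $\mathcal N(0,\sigma^2)$, the same formula with $e_j=(\sigma^2-1)^j$ is the Taylor expansion at $\sigma^2=1$.*

*Proof.* Use $\int_t^\infty\phi\,\mathrm{He}_{2j}=\phi(t)\mathrm{He}_{2j-1}(t)$ and $\mathrm{He}_{2j-1}(x+d)-\mathrm{He}_{2j-1}(x-d)=(2j-1)\mu q_{j-1}(x)$. The last claim follows from the heat equation. □

Let $\mathsf D_n=\det\bigl(\mathcal S(x^{i+j})\bigr)_{0\le i,j\le n}$ and define

$$K(\mu)=\min\{n:\mathsf D_n\le0\},\qquad \gamma(\mu)=-\mathsf D_K/\mathsf D_{K-1}\ge0. \tag{3}$$

**Lemma 3 (Quadrature).** *Some even moment of $\mathcal S$ is negative, and $3\le K<\infty$. For $1\le n\le K$, let $\pi_n$ be the monic polynomial of degree $n$ that is $\mathcal S$-orthogonal to all lower degrees. Then $\pi_n^2$ is even and $\mathcal S(\pi_n^2)=\mathsf D_n/\mathsf D_{n-1}$. There is a probability measure $\Lambda_n$ on the nonnegative zeros of $\pi_n$ with*

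$$\int q_j\,\mathrm d\Lambda_n=0\quad(1\le j<n),\qquad\int q_n\,\mathrm d\Lambda_n=-\mathcal S(\pi_n^2).$$

*Proof.* The series (2) has a finite radius of convergence and no real singularity. By Pringsheim's theorem it has a negative coefficient, so $K<\infty$. We have $K\ge3$ because $\mathcal S(x^2)=m$ and $\mathcal S((x^2-m)^2)=2m^2+\mu^4/120$ are positive.

For $n\le K$, the functional is positive on squares of nonzero polynomials of degree below $n$. This is all that the construction of Gauss quadrature uses (Szegő, 1975). Hence $\pi_n$ has $n$ real zeros, which carry positive weights reproducing $\mathcal S$ through degree $2n-1$. By symmetry $\pi_n$ is even or odd. Push the weights forward by $x\mapsto|x|$, and apply the rule to $q_j$ and to $q_n-\pi_n^2$. □

## 3 Converse and achievability bounds

The privacy curve of $\mathcal N(0,v\mathbf I_M)$ at level $\mu x$ is

$$g_x(v)=\bar\Phi\bigl(x\sqrt v-d/\sqrt v\bigr)-e^{\mu x}\bar\Phi\bigl(x\sqrt v+d/\sqrt v\bigr),\qquad g_x(0)=1.$$

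Put $G_x(v)=v-1+(g_x(v)-\delta_x)/w_x$. The converse uses a measure $\Lambda$ on the levels that satisfies an averaged form of the tangent condition of Wei et al. (2026).

**Assumption 1.** *$\int G_x(v)\,\Lambda(\mathrm dx)>0$ for all $v\ge0$ with $v\ne1$.*

**Lemma 4.** *For every $x\ge0$ and $v\ne1$, we have $G_x(v)>0$ if $v\ge\mu^2/12$ or if $\mu\le2$.*

*Proof.* Differentiation gives

$$-g_x'(v)/w_x=v^{-3/2}\exp\bigl\{(1-v)x^2/2+(1-1/v)d^2/2\bigr\}. \tag{4}$$

Thus $G_x(1)=G_x'(1)=0$, and $G_x''$ has the sign of $x^2v^2+3v-d^2$. So $G_x$ is concave and then strictly convex, with inflection point at most $\mu^2/12<1$. It remains to check $G_x(0)>0$ for $d\le1$. The Mills ratio $\mathsf M=\bar\Phi/\phi$ is convex and decreasing, so

$$G_x(0)+1=\frac{\mathsf M(d-x)+\mathsf M(d+x)}d\ge2\mathsf M(1)>1.\qquad\square$$

### 3.1 Converse bound

**Theorem 1 (Converse bound).** *Let $k\ge2$. Let $\Lambda$ be a finitely supported probability measure on $X$ that satisfies Assumption 1 and has $\int q_j\,\mathrm d\Lambda=0$ for $1\le j<k$. With $\gamma=\int q_k\,\mathrm d\Lambda$,*

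$$\limsup_{M\to\infty}M^ks_M(\mu,\mathcal E)\le c_k\gamma^2/m.$$

*Proof sketch.* The full proof is in Appendix A. Averaging half-space tests against $\Lambda$ cancels the first $k$ orders of dependence on the noise radius. A small bend of the tests cancels the following orders. This gives a pointwise certificate whose value is initially unknown. Integrating the certificate against Gaussian noise identifies that value as the testing power lost by bending. □

### 3.2 The Laguerre-corrected Gaussian mechanism

Let $p$ be an even polynomial of degree $2k\ge4$ with leading coefficient $\varsigma\in\{\pm1\}$ and $\gamma=-\mathcal S(p)>0$. Set $\alpha=\varsigma b_{k+1}\gamma/(2m)$, and define $e_1,\dots,e_{k+1}$ by

$$\sum_{j=1}^{k+1}b_je_jq_{j-1}(x)=\frac{2^kk!}{M^k}\bigl(b_{k+1}|\alpha|\,p(x)+\alpha^2x^2\bigr). \tag{5}$$

Comparing leading coefficients, and then applying $\mathcal S$, gives

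$$e_{k+1}=2^kk!\,\alpha M^{-k},\qquad e_1=-(c_k\gamma^2/m)M^{-k}. \tag{6}$$

Define the rescaled Laguerre polynomials $\rho_j$ by

$$\sum_{j\ge0}\rho_j(u)t^j=(1+t)^{-M/2}\exp\frac{ut}{2(1+t)}. \tag{7}$$

The right side is the density ratio of $\mathcal N(0,(1+t)\mathbf I_M)$ to $\mathcal N(0,\mathbf I_M)$ at squared radius $u$.

**Definition 2 (Laguerre-corrected Gaussian noise).** Let $\rho=1+\sum_{j=1}^{k+1}e_j\rho_j$, $A=M^{1/(8k+8)}$ and $W=\sqrt{2M}\,A$. Let $R=\log\rho$ on $[M-W,M+W]$, continued by its tangent lines outside this window. The noise has density proportional to $\exp\{-u/2+R(u)\}$ at squared radius $u$.

Appendix B shows that $\rho\to1$ uniformly on the window, so the noise is well defined for large $M$.

### 3.3 Achievability bound

**Theorem 2 (Achievability bound).** *Let $p$ and $\gamma$ be as in Section 3.2, and suppose $p\ge0$ on $X$. Then*

$$\liminf_{M\to\infty}M^ks_M(\mu,\mathcal E)\ge c_k\gamma^2/m.$$

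*Proof sketch.* The full proof is in Appendix B. By Lemma 2, the right side of (5) is the privacy margin against half-space tests. Its term $\alpha^2x^2$ covers the advantage of the optimal test over a half-space. At very large $\epsilon$ we compare the tails of the privacy loss directly. □

### 3.4 The optimal saving

Appendices C and D prove the two main results.

**Theorem 3 (The entire curve).** *For every $0<\mu<\sqrt{12}$, with $K$ and $\gamma$ from (3),*

$$\lim_{M\to\infty}M^{K}s_M\bigl(\mu,[0,\infty)\bigr)=C(\mu):=\frac{(2K+1)^2}{2^{K+2}(K+1)\,(K+1)!}\cdot\frac{\gamma^2}{1-\mu^2/12}.$$

*The constant is positive outside a discrete set of $\mu$. As $\mu\to0$,*

$$\mu^2K(\mu)\to\pi^2y_0=35.44\ldots,$$

*where $y_0=3.591\ldots$ solves $y\log y=y+1$.*

For a general set of levels, define

$$\gamma_j(X)=\sup\bigl\{-\mathcal S(p):\ p\text{ even},\ \deg p\le2j,\ |[x^{2j}]p|\le1,\ p\ge0\text{ on }X\bigr\},$$

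where $[x^{2j}]p$ is the coefficient of $x^{2j}$. Call $\epsilon_c=\mu\sqrt m$ the critical level.

**Theorem 4 (Compact sets of levels).** *Let $0<\mu\le2$, and let $\mathcal E$ be compact with $\min\mathcal E\le\epsilon_c\le\max\mathcal E$. Let $k$ be the least $j\ge1$ with $\gamma_j(X)>0$. Then $2\le k<\infty$, $\gamma_k(X)<\infty$, and*

$$\lim_{M\to\infty}M^ks_M(\mu,\mathcal E)=c_k\gamma_k(X)^2/m.$$

**Corollary 1 (Two orders per level).** *Let $\mu\le2$ and $2\le n<K(\mu)$. If $X$ consists of the $\lceil n/2\rceil$ nonnegative zeros of $\pi_n$, then $s_M\sim c_n\,\mathcal S(\pi_n^2)^2\,m^{-1}M^{-n}$.*

*Proof.* Apply Theorem 1 to $\Lambda_n$ and Theorem 2 to $p=-\pi_n^2$. □

## 4 Examples

For two levels with $x_1^2\le m\le x_2^2$ and $x_1<x_2$, the two-point quadrature rule gives $\gamma_2=|\mathcal S((x^2-x_1^2)(x^2-x_2^2))|$. The Gaussian calibrated to $(\epsilon,\delta)=(1,10^{-5})$ has $\mu\approx0.268$ and $\epsilon_c\approx0.267$.

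| $\mu$ | Levels enforced | Leading optimal saving |
|---|---|---|
| 0.268 | $\{1\}$ (Anonymous, 2027) | $5.61\,M^{-1}$ |
| 0.268 | $\{0,1\}$ | $10.3\,M^{-2}$ |
| 0.268 | $\{\epsilon_c,1\}$ | $0.341\,M^{-2}$ |
| 3 | $[0,\infty)$ | $0.614\,M^{-3}$ |

The second row shows that the $1/M$ saving disappears once the total variation distance may not exceed that of the Gaussian. The last row has $K=3$ and $\gamma=\mathcal S(x^4)^2/m-\mathcal S(x^6)\approx3.103$.

The case $\mathcal E=\{\epsilon_c\}$ gives an independent check. Here $\gamma_2=2m^2+\mu^4/120$ and $M^2s_M\to25\gamma_2^2/(288m)$. Corollary 5 of Anonymous (2027) gives the limit $m(p_*-2)^2/2$, and equations (4) and (59) of that paper give $p_*-2=5\gamma_2/(12m)$. The two values agree.

## 5 Related work

**One privacy pair.** Joseph et al. (2025) and Wei et al. (2026) found spherical noise that beats the Gaussian in low dimension. Anonymous (2027) is the closest work. We take from it the pointwise certificate with a radius-dependent threshold, and the gluing of a local threshold to the Gaussian one. The mixture over levels, the cancellation to arbitrary order, and the link to a moment problem are added here. The duality between quadrature rules and nonnegative polynomials is classical (Karlin & Studden, 1966). The operator $\mathcal T$ in Appendix A is that of Stein (1972).

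**Entire curves and composition.** Dong et al. (2021) proved a central limit theorem for a class of log-concave noise, and compared that class with the Gaussian through the Cramér–Rao inequality. Awan & Dong (2022) constructed multivariate noise with a prescribed tradeoff curve. Awan & Ramasethu (2023) studied optimal scalar noise under such a curve. Alghamdi et al. (2022) optimized noise for many compositions.

## 6 Discussion and limitations

The converse extends to data-dependent mechanisms that are private for all query values in $\mathbb R^M$ at distance at most $\mu$, with error measured in the worst case. Average the law of the error over query values in a cube of side $L$. The average satisfies each constraint up to $O(1/L)$, and letting $L\to\infty$ recovers (8) below.

The results are asymptotic at fixed $\mu$, and the dimension thresholds are not explicit. We do not treat $\mu\ge\sqrt{12}$, where the total variation distance exceeds 0.9. At the exceptional $\mu$ with $\mathsf D_K=0$, the saving is $o(M^{-K})$ and is at least some power of $1/M$, by Theorem 2 and Lemma 3. Its exact order there is open.

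Matching the Gaussian curve at each step is sufficient for a composed guarantee but is not necessary for one final privacy pair. Our bounds do not exclude savings under an accountant designed for a particular noise.

## 7 Conclusion

The $1/M$ advantage of non-Gaussian noise is paid for by weaker privacy at other levels. For $\mu\le2$, each well-placed level costs two powers of $M$, until the Sheppard moments stop being moments of a measure. Under the entire Gaussian curve a saving of order $M^{-K(\mu)}$ remains, and a Laguerre correction of the Gaussian attains it with the optimal constant.

## Appendix A. Proof of Theorem 1

**Step 1 (Certificate).** Let $U$ be uniform on the unit sphere, let $\bar H_M$ be the upper tail of $\sqrt M\,U_1$, and let $\mathbf e$ be the first coordinate vector. For a Lipschitz function $a$ on $\mathbb R$, set $\theta_x=x(1+a)$ and

$$\mathcal A_x=\bigl\{Y\in\mathbb R^M:\ Y_1>\theta_x\bigl((\|Y\|_2^2+d^2)/M\bigr)\bigr\}.$$

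If $Y=\sqrt{Mv}\,U\pm d\mathbf e$, the argument of $\theta_x$ equals $v\pm\mu Y_1/M$. For large $M$, therefore, $Y\in\mathcal A_x$ exactly when $Y_1>t_\pm$, where $t_\pm$ is the unique solution of

$$t_\pm=\theta_x(v\pm\mu t_\pm/M).$$

At squared radius $Mv$, the hockey-stick mass of $\mathcal A_x$ is thus

$$h_x(v)=\bar H_M\Bigl(\frac{t_+-d}{\sqrt v}\Bigr)-e^{\mu x}\bar H_M\Bigl(\frac{t_-+d}{\sqrt v}\Bigr),$$

with the indicators evaluated directly at $v=0$. Define

$$F[a](v)=v-1+\int\frac{h_x(v)-\delta_x}{w_x}\,\Lambda(\mathrm dx).$$

Feasible spherical noise with $V=\|Z\|_2^2/M$ satisfies $\mathbb Eh_x(V)\le\delta_x$ for $x\in X$. Hence $\mathbb EV-1\ge\mathbb EF[a](V)$, and by Lemma 1,

$$s_M\le-\inf_{v\ge0}F[a](v). \tag{8}$$

**Step 2 (Graded expansion).** Put $y=v-1$ and $z=1/M$. The density of $\sqrt M\,U_1$ is $\kappa_M(1-zt^2)^{(1/z-3)/2}$. The second factor is analytic at $z=0$, and by Stirling's formula $\kappa_M$ has an asymptotic series in $z$. Truncate this series after $z^{k+1}$, keeping $\bar H_M(0)=1/2$. This changes $\bar H_M$ by $O(z^{k+2})$ on bounded sets.

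Let $a$ be a polynomial in $(y,z)$. By the implicit function theorem, the local roots $t_\pm$ are analytic near $(0,0)$. The formula for $F[a]$, with the truncated series, then defines an analytic function $\tilde F[a](y,z)$.

Give $y$ weight one and $z$ weight two. Write $O_j$ for an analytic function whose Taylor terms all have weight at least $j$. Such a function is $O((|y|+\sqrt z)^j)$. Define

$$\mathsf H_j=(2z)^{j/2}\,\mathrm{He}_j\bigl(y/\sqrt{2z}\bigr),\qquad\mathcal T\psi=y\psi-2z\,\partial_y\psi.$$

Then $\mathsf H_j$ is a homogeneous polynomial of weight $j$, and $\mathcal T\mathsf H_j=\mathsf H_{j+1}$.

**Step 3 (Half-spaces).** We claim that

$$\tilde F[0]=-b_{k+1}\gamma\,\mathsf H_{k+1}+O_{k+2}. \tag{9}$$

Otherwise $\tilde F[0]+b_{k+1}\gamma\mathsf H_{k+1}$ has a lowest nonzero homogeneous part $Q$, of weight $j\le k+1$. Take $Z\sim\mathcal N(0,(1+\tau\sqrt z)\mathbf I_M)$ with $\tau\in\mathbb R$ fixed. Then $(V-1)/\sqrt z\to\tau+\sqrt2N$ with all moments, and $V$ leaves any neighborhood of 1 with exponentially small probability. Lemma 2 and the moment conditions on $\Lambda$ give

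$$\mathbb EF[0](V)=-b_{k+1}\gamma(\tau\sqrt z)^{k+1}+O(z^{(k+2)/2}).$$

Also $\mathbb E\,\mathsf H_{k+1}(\tau+\sqrt2N,1)=\tau^{k+1}$. Dividing by $z^{j/2}$ and passing to the limit yields $\mathbb EQ(\tau+\sqrt2N,1)=0$ for all $\tau$. Gaussian smoothing preserves the leading coefficient of a polynomial, so $Q=0$. This contradiction proves (9).

**Step 4 (Bending).** Suppose $a=O_2$, and let $\psi$ be homogeneous of weight $j\ge2$. We claim that

$$\tilde F[a+\psi]-\tilde F[a]=2m\,\mathcal T\psi+O_{j+2}. \tag{10}$$

Both the old and the new roots are $x+O_2$. Subtracting their equations shows that the roots move by

$$\Delta_\pm=x\psi\pm\mu x^2z\,\partial_y\psi+O_{j+2}.$$

Between the old and the new root, the density of $Y_1$ is $\phi(x\mp d)\bigl[1+\tfrac12((x\mp d)^2-1)y\bigr]+O_2$. Up to $O_{j+2}$, the mass $h_x$ therefore changes by

$$\phi(x-d)\bigl\{\Delta_--\Delta_++\mu x^2y\psi\bigr\}=2w_xx^2\,\mathcal T\psi.$$

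Since $\int q_1\,\mathrm d\Lambda=0$, we have $\int x^2\,\mathrm d\Lambda=m$. This proves (10).

Start with $a=\alpha\mathsf H_k$, where $\alpha=b_{k+1}\gamma/(2m)$. By (9) and (10), $\tilde F[a]=O_{k+2}$. The homogeneous polynomials of weight $j+1$ are spanned by the $z^i\mathsf H_{j+1-2i}$. Each of these, except a pure power of $z$, equals $\mathcal T(z^i\mathsf H_{j-2i})$. We can therefore add terms of weights $k+1,\dots,2k+1$ to $a$, one weight at a time, to obtain

$$a=\alpha\mathsf H_k+O_{k+1},\qquad\tilde F[a]=c(z)+y^{2k+2}+O_{2k+3}, \tag{11}$$

where $c$ is a polynomial with $c(0)=0$. Hence for some $\eta\in(0,1)$ and all small $z\ge0$,

$$\tilde F[a]\ge c(z)+\tfrac12y^{2k+2}-O(z^{k+3/2})\qquad(|y|\le\eta). \tag{12}$$

**Step 5 (Global support).** Choose a smooth $\chi(y)\in[0,1]$ that equals one for $|y|\le\eta/2$ and zero for $|y|\ge\eta$. Put $\hat a=\chi a+(1-\chi)y$, which is Lipschitz uniformly in $M$. For $|y|\le\eta/4$ and large $M$, we have $F[\hat a]=\tilde F[a]+O(z^{k+2})$.

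As $M\to\infty$, $F[\hat a]$ converges uniformly on compact subsets of $[0,\infty)$ to a continuous function $F_\infty$. Near $v=0$ this holds because $h_x(v)=1-O(v)$ uniformly in large $M$, by Chebyshev's inequality. The limiting mass at threshold $t$ is

$$\bar\Phi\bigl((t-d)/\sqrt v\bigr)-e^{\mu x}\bar\Phi\bigl((t+d)/\sqrt v\bigr).$$

It increases for $t<xv$ and decreases for $t>xv$. Replacing $a$ by $\hat a$ moves the threshold toward $xv$. So (12) at $z=0$ gives $F_\infty>0$ for $0<|y|\le\eta$. For $|y|\ge\eta$, Assumption 1 gives $F_\infty=\int G_x\,\mathrm d\Lambda>0$. Finally, $F[\hat a](v)\ge v-O(1)$ for all $v$.

Thus, for large $M$, $F[\hat a]$ is bounded below by a positive constant on $|y|\ge\eta/4$. Together with (12),

$$\inf_{v\ge0}F[\hat a](v)\ge c(z)-O(z^{k+3/2}). \tag{13}$$

**Step 6 (Value of the certificate).** Let $Z\sim\mathcal N(0,\mathbf I_M)$. By (11), $\mathbb EF[\hat a](V)=c(z)+O(z^{k+1})$.

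We compute this expectation a second way. Let $T=\sum_{i\ge2}Z_i^2$ and $\xi=(T-M)/\sqrt{2M}$. The half-space $\{Y_1>x\}$ is the optimal event for Gaussian noise, so

$$\delta_x-\mathbb Eh_x(V)=\mathbb E\int_{B_T}\phi(t-d)\bigl|1-e^{\mu(x-t)}\bigr|\,\mathrm dt.$$

Here $B_T$ is the set of $t$ where the conditions $t>x$ and $t>\theta_x((T+t^2+d^2)/M)$ disagree. The region where $|t|$ or $|\xi|$ exceeds $\log M$ contributes less than any power of $z$. On its complement, uniformly,

$$\theta_x-x=x(2z)^{k/2}\bigl(\alpha\mathrm{He}_k(\xi)+o(1)\bigr).$$

There $B_T$ lies within $o(z^{k/2})$ of the interval between $x$ and $x+x(2z)^{k/2}\alpha\mathrm{He}_k(\xi)$, and the integrand is $(2w_x+o(1))|t-x|$. Since $\mathbb E\,\mathrm{He}_k(\xi)^2\to k!$,

$$\delta_x-\mathbb Eh_x(V)\le w_x(2z)^k\bigl(x^2\alpha^2k!+o(1)\bigr).$$

Divide by $w_x$, integrate against $\Lambda$, and use $\mathbb EV=1$. This gives

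$$c(z)\ge-\bigl(m\alpha^22^kk!+o(1)\bigr)z^k=-\bigl(c_k\gamma^2/m+o(1)\bigr)z^k.$$

With (8) and (13), the theorem follows. □

## Appendix B. Proof of Theorem 2

Replacing $p$ by $(p+\eta(1+x^{2k}))/|\varsigma+\eta|$ changes $\gamma$ by $O(\eta)$. We may therefore assume that $p(x)/(1+x^{2k})$ is bounded below on $X$ by a positive constant. We show that the noise of Definition 2 is then feasible for large $M$.

**Step 1 (Shape and error).** Write $\xi=(u-M)/\sqrt{2M}$. After substituting $t=\tau\sqrt{2/M}$, the right side of (7) tends to $e^{\tau\xi-\tau^2/2}$. By (6), and since every $e_j$ is $O(M^{-k})$,

$$\rho=1+\beta\,\Pi_M(\xi),\qquad\beta=(2/M)^{(k-1)/2},\qquad\Pi_M\to\frac{\alpha\mathrm{He}_{k+1}}{k+1}.$$

The convergence is coefficientwise among polynomials of degree $k+1$. As $\beta A^{k+1}\to0$, we have $\rho\to1$ uniformly on the window $|\xi|\le A$.

Set $r=|\alpha|\beta A^k/\sqrt{2M}$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. Uniformly in $u$,

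$$R'(u)=r\Bigl(\varsigma\operatorname{clip}\bigl(\tfrac{u-M}W\bigr)^k+o(1)\Bigr),\quad\operatorname{Lip}(R')=O\bigl(\tfrac rW\bigr),\quad R(M)=o(rW),\quad rW\to0. \tag{14}$$

In particular, $|R'|\le3r/2$ and $|R|\le o(1)(1+|\xi|)$. The noise density is radially decreasing, so Lemma 1 applies. Since $e^R=\rho$ on the window,

$$|e^R-\rho|\le Ce^{|\xi|}\mathbf 1\{|\xi|>A\}\le Ce^{-3A+4|\xi|}. \tag{15}$$

Every fixed exponential moment of $|\xi|$ stays bounded as $M\to\infty$, for $u\sim\chi^2_M$ and for $u\sim\chi^2_{M-1}$.

Consider the signed density obtained by multiplying the standard Gaussian density by $\rho$. Differentiating (7) in $t$ shows that it has mass one, second moment $M(1+e_1)$, and first marginal as in Lemma 2. By (15), the noise therefore has normalizing constant $\mathcal Z=1+O(e^{-A})$ relative to the Gaussian, and error $M(1+e_1+O(e^{-A}))$. By (6), this is the claimed saving.

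**Step 2 (Privacy loss).** Compare the shifts $d\mathbf e$ and $-d\mathbf e$. Let $t$ be the first output coordinate and $T$ the squared norm of the others. The privacy loss is

$$L_T(t)=\mu t+R(T+(t-d)^2)-R(T+(t+d)^2)=\mu t\,(1-a_T(t)).$$

Here $a_T(t)$ is twice the mean of $R'$ between the two arguments, so $|a_T|\le3r$. Put $f_T(t)=\phi(t-d)e^{R(T+(t-d)^2)}$. Below, $\mathbb E$ refers to $T\sim\chi^2_{M-1}$, and $\xi_T=(T-M)/\sqrt{2M}$. The divergence $D$ at level $\mu x$ satisfies

$$\mathcal ZD=\mathbb E\int f_T(t)\bigl[1-e^{\mu x-L_T(t)}\bigr]_+\,\mathrm dt.$$

**Step 3 (Levels with $x^2\le W/2$).** All estimates in this step are uniform in $x$. Write $\mathcal ZD=I_1+I_2$, where

$$I_1=\mathbb E\int_x^\infty f_T\,\bigl(1-e^{\mu x-L_T}\bigr)\,\mathrm dt,\qquad I_2=\mathbb E\int_{B_T}f_T\,\bigl|1-e^{\mu x-L_T}\bigr|\,\mathrm dt,$$

and $B_T$ is the set where the conditions $t>x$ and $L_T(t)>\mu x$ disagree.

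The term $I_1$ is a half-space mass. For $c=x\pm d$,

$$\int_c^\infty\phi(t)e^{4t^2/\sqrt{2M}}\,\mathrm dt\le C\phi(c)e^{4c^2/\sqrt{2M}}\le C'\phi(c)e^{2A}.$$

By (15), replacing $e^R$ by $\rho$ changes $I_1$ by $O(w_xe^{-A})$. Lemma 2 and (5) then give

$$I_1=\delta_x-w_xM^{-k}\bigl\{2^kk!\,\bigl(b_{k+1}|\alpha|p(x)+\alpha^2x^2\bigr)+o(1)\bigr\}. \tag{16}$$

The set $B_T$ lies in $|t-x|\le4rx$. On this interval, (14) gives

$$L_T'(t)=\mu+O(r+t^2r/W)=\mu+o(1),\qquad f_T(t)\le\phi(x-d)e^{o(1)(1+|\xi_T|)}.$$

Hence $B_T$ is the interval on which $L_T-\mu x$ runs between $-\mu xa_T(x)$ and $0$. Changing variables,

$$I_2\le w_xx^2\,\mathbb E\bigl[e^{o(1)(1+|\xi_T|)}a_T(x)^2\bigr].$$

The event $|\xi_T|>A/4$ contributes $o(M^{-k})$ to this expectation. Off that event, both arguments of $R$ lie in the window. The mean value theorem then gives

$$a_T(x)=(1+o(1))(2/M)^{k/2}\,\Pi_M'(\xi_T+\zeta),\qquad0\le\zeta\le(x+d)^2/\sqrt{2M}.$$

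Dropping $\zeta$ changes $(\Pi_M')^2$ by $O(A^{2k-1}\zeta)=o(1)(1+x^2)$. Since $\mathbb E\,\Pi_M'(\xi_T)^2\to\alpha^2k!$,

$$I_2\le w_xM^{-k}\bigl\{2^kk!\,\alpha^2x^2+o(1)(1+x^4)\bigr\}. \tag{17}$$

The terms $\alpha^2x^2$ in (16) and (17) cancel. Because $k\ge2$, the lower bound on $p$ absorbs the remainders. So $\mathcal ZD\le\delta_x-c'w_xM^{-k}$ for $x\in X$, with a constant $c'>0$. Since $\delta_x=O(w_x)$ and $\mathcal Z=1+O(e^{-A})$, we get $D\le\delta_x$.

**Step 4 (Levels with $x^2\ge W/2$).** For large $M$ such levels occur only if $X$ is unbounded, which forces $\varsigma=1$. In general $D_\epsilon=\int_\epsilon^\infty e^{\epsilon-\ell}\Pr(L>\ell)\,\mathrm d\ell$, and the Gaussian loss exceeds $\mu x$ with probability $\bar\Phi(x-d)$. It therefore suffices to prove, for every real $x\ge\sqrt{W/2}$,

$$\mathbb EJ_T\le\mathcal Z\,\bar\Phi(x-d),\qquad J_T:=\int f_T(t)\mathbf 1\{L_T(t)>\mu x\}\,\mathrm dt. \tag{18}$$

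If $L_T(t)>\mu x$ implies $t-d\ge c$ for some $c>0$, then $R'\le2r$ gives

$$J_T\le e^{R(T+c^2)}\int_c^\infty\phi(t)e^{2r(t^2-c^2)}\,\mathrm dt\le\frac{e^{R(T+c^2)}\,\bar\Phi(c)}{1-4r}. \tag{19}$$

The last inequality follows by substituting $t=c+t'/(1-4r)$. Note that $L_T(t)>\mu x$ always implies $t\ge x(1-3r)$.

Let $\bar r=r\min(1,x^2/W)^k\ge2^{-k}r$. By (14), there is a small $\kappa=\kappa(k)>0$ such that, for large $M$,

$$R'(u)\ge0.9\,\bar r\ \text{ if }u-M\ge(1-2\kappa)x^2,\qquad R(u)\le1.1\,\bar rx^2\ \text{ if }0\le u-M\le(1+2\kappa)x^2.$$

*Case $|T-M|\le\kappa x^2$.* For $t\ge x(1-3r)$ we have $a_T(t)\ge1.8\bar r$. Thus (19) applies with $c=x-d+1.8\bar rx$, and $\bar\Phi(c)\le\bar\Phi(x-d)e^{-1.7\bar rx^2}$. Hence

$$\frac{J_T}{\bar\Phi(x-d)}\le\frac{e^{-0.6\bar rx^2}}{1-4r}\le\exp\bigl(-2^{-k-2}rW\bigr).$$

*Case $|T-M|>\kappa x^2$.* Use (19) with $c=x-d-3rx$. The normal hazard rate at $t\ge0$ is at most $t+1$, so

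$$\frac{J_T}{\bar\Phi(x-d)}\le2e^{Cr(x^2+|T-M|)}\le2e^{|\xi_T|},$$

where we used $r\sqrt M\to0$. This case forces $|\xi_T|\ge\kappa A/2$, so its contribution to the expectation is $O(e^{-\kappa A})$.

Altogether, $\mathbb EJ_T/\bar\Phi(x-d)\le\exp(-2^{-k-2}rW)+O(e^{-\kappa A})$. The quantity $rW$ decays only polynomially in $M$, whereas $\mathcal Z=1+O(e^{-A})$. This proves (18). □

## Appendix C. Matching the bounds

**The limit in Theorem 3.** If $\gamma>0$, Theorem 2 with $p=\pi_K^2$ gives the lower bound. If $\gamma=0$, use $s_M\ge0$. For $\mu\le2$, Theorem 1 with $\Lambda_K$ and Lemma 4 give the upper bound.

For larger $\mu$, we add a distant node. Let $\lambda=L^{-2K-1}$ and

$$\mathcal S_L(q)=\frac{\mathcal S(q)-\lambda\,(q(L)+q(-L))/2}{1-\lambda}.$$

As $L\to\infty$, $\mathcal S_L\to\mathcal S$ through degree $2K$. For large $L$, therefore, $\mathcal S_L$ has a $K$-point Gauss rule. Let $\Lambda'$ be its image under $x\mapsto|x|$, and put $\Lambda=(1-\lambda)\Lambda'+\lambda\,\mathrm{Dirac}_L$. Then $\int q_j\,\mathrm d\Lambda=0$ for $1\le j<K$, and $\int q_K\,\mathrm d\Lambda\to\gamma$ by continuity of the Hankel determinants.

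Each $g_x$ is decreasing, so for $v\le\mu^2/12$,

$$\int G_x(v)\,\Lambda(\mathrm dx)\ge-1+\lambda\,\frac{g_L(\mu^2/12)-g_L(1)}{w_L}.$$

By (4), the fraction grows exponentially in $L^2$. With Lemma 4, this verifies Assumption 1 for large $L$. Apply Theorem 1 and let $L\to\infty$.

A negative even moment stays negative under small changes of $\mu$, so $K$ is locally bounded. Each $\mathsf D_n$ is a polynomial in $\mu$ that is positive at $\mu=0$. Hence the set where $\mathsf D_K=0$ is discrete. □

**Proof of Theorem 4.** We first show that if $\gamma_j<\infty$, then some finitely supported probability measure $\Lambda$ on $X$ satisfies

$$\int q_i\,\mathrm d\Lambda=0\quad(1\le i<j),\qquad\Bigl|\int q_j\,\mathrm d\Lambda\Bigr|\le\gamma_j. \tag{20}$$

Otherwise the compact convex hull of $\{(q_1(x),\dots,q_j(x)):x\in X\}$ misses the segment $\{0\}^{j-1}\times[-\gamma_j,\gamma_j]$. Strict separation gives coefficients with $\sum_{i=1}^ja_iq_i\ge a_0>|a_j|\gamma_j$ on $X$. Then $p=\sum_{i=1}^ja_iq_i-a_0$ is nonnegative on $X$ and has $-\mathcal S(p)=a_0$. A suitable multiple of $p$ contradicts the definition of $\gamma_j$.

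Since $\mathcal E$ straddles $\epsilon_c$, some probability measure on $X$ has second moment $m$. Hence $\gamma_1=0$ and $k\ge2$. A negative even moment shows that $k<\infty$. The measure (20) for $j=k-1$ annihilates $q_1,\dots,q_{k-1}$, so $\gamma_k\le|\int q_k\,\mathrm d\Lambda|<\infty$.

The upper bound follows from (20) for $j=k$, Lemma 4 and Theorem 1. For the lower bound, take $p$ nearly attaining $\gamma_k$. If $[x^{2k}]p=0$, add a small positive multiple of $x^{2k}$. Divide by the absolute value of the leading coefficient, which is at most one, and apply Theorem 2. □

## Appendix D. Growth of the exponent

Put $c=2\pi/\mu$ and $\lambda=c^2/4=\pi^2/\mu^2$. We show that $K/\lambda\to y_0$. Let $Y$ be independent of $N$ with logistic density $\frac c4\operatorname{sech}^2(ca/2)$, which lies between $\frac c4e^{-c|a|}$ and $ce^{-c|a|}$. Its characteristic function is $(\mu t/2)/\sinh(\mu t/2)$, so

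$$\mathcal S(q)=\mathbb E\,q(N+iY).$$

**Lower bound.** Fix $1<y<y_0$ and let $n=\lfloor y\lambda\rfloor$. Let $f$ be a real polynomial of degree at most $n$ with $\mathbb Ef(N)^2=1$. Shifting the contour gives, for real $a$ and $b$,

$$\mathbb Ef(N+ia)^2=\mathbb E\bigl[f(N+ib)^2e^{i(a-b)N+(a-b)^2/2}\bigr]. \tag{21}$$

On $|Y|\le c$, use $b=0$. There $Y^2/2\le c|Y|/2$, and the law of $cY$ does not depend on $\mu$. By dominated convergence, $\mathbb E[e^{Y^2/2}-1;\,|Y|\le c]\to0$. This region therefore contributes

$$\mathbb E\Bigl[f(N)^2\frac{\mu N/2}{\sinh(\mu N/2)}\Bigr]+o(1)$$

to $\mathcal S(f^2)$, uniformly in $f$. The Hermite recurrence gives $\mathbb E[N^2f(N)^2]\le4(n+1)$, and $\mu^2(n+1)\le40$ for small $\mu$. By Markov's inequality, at least half the mass of $f^2\phi$ lies where $|\mu N/2|\le9$. So the displayed expectation is bounded below by a positive absolute constant.

For $|Y|>c$, the Hermite expansion gives $\mathbb Ef^{(j)}(N)^2\le j!\binom nj$. By Taylor's formula and Cauchy–Schwarz, for every $u>1$,

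$$\mathbb E|f(N+ib)|^2\le\Bigl(\sum_j|b|^j\sqrt{\tbinom nj/j!}\Bigr)^2\le u^ne^{b^2/(u-1)}.$$

Taking $b=a(u-1)/(u+1)$ in (21) yields $|\mathbb Ef(N+ia)^2|\le u^ne^{a^2/(1+u)}$. Choose $u$ so that $|a|=c(1+u)/2$. The region $|Y|>c$ then contributes at most

$$c^2\int_1^\infty u^ne^{-\lambda(1+u)}\,\mathrm du\le\frac{4e^{-\lambda}n!}{\lambda^n}=e^{\lambda(y\log y-y-1)+o(\lambda)}\to0$$

in absolute value. Hence, for small $\mu$, $\mathcal S(f^2)>0$ for all such $f$, and $K>n$.

**Upper bound.** Fix $y_0<y<4$ and take odd $n\sim y\lambda$. Expanding in Hermite polynomials gives

$$\mathcal S(\mathrm{He}_n^2)=n!\,\mathbb E\,\mathsf L_n(Y^2),$$

where $\mathsf L_n$ is the Laguerre polynomial. We use three standard facts (Szegő, 1975):

- $|\mathsf L_n(s)|\le e^{s/2}$ for $s\ge0$.
- All zeros lie below $4n$, so $\mathsf L_n(s)<0$ for $s\ge4n$ when $n$ is odd.
- $\int_0^\infty e^{-ps}\mathsf L_n(s)\,\mathrm ds=(p-1)^n/p^{n+1}$ for $p>0$.

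Since $\sqrt n/c\to\sqrt y/2<1$, the first fact gives $\int_0^{2\sqrt n}|\mathsf L_n(a^2)|e^{-ca}\,\mathrm da=O(1/c)$. So the region $|Y|\le2\sqrt n$ contributes $O(1)$ to $\mathbb E\,\mathsf L_n(Y^2)$.

For the remaining region, take $p=1/(1+y)$ and note that

$$e^{-ca}\ge2a\,e^{-(c+1)a}\ge2a\,e^{-pa^2-(c+1)^2/(4p)}\qquad(a\ge0).$$

The other two facts then give

$$-\int_{2\sqrt n}^\infty\mathsf L_n(a^2)e^{-ca}\,\mathrm da\ge(1+y)\,y^ne^{-(1+y)(c+1)^2/4}-O(1/c)=e^{\lambda(y\log y-y-1)+o(\lambda)}\to\infty.$$

Thus, for small $\mu$, $\mathcal S(\mathrm{He}_n^2)<0$ and $K\le n$. Letting $y\to y_0$ in both bounds completes the proof of Theorem 3. □
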